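# CWS: Joint Power Control and Scheduling for Concave and Sigmoidal Utilities, with ETH-Tight Dependence on the Number of Links

Claude

*Autonomous unpublished manuscript*

**Abstract**—Joint power control and scheduling asks how $M$ interfering links should share time and power to maximize a utility of their average rates under minimum-rate constraints. The S-MAPEL algorithm of Qian and Zhang converges to a global optimum, but its speed was left open. We give deterministic algorithms with explicit worst-case running times for arbitrary rational channel gains. On feasible instances they return a schedule that is optimal up to $\epsilon$ in the utility and in each rate. Let $\tau$ bound the bit length of the input, of $1/\epsilon$, and of the range of the utility. For sums of $\alpha$-fair and sigmoidal utilities, the time is $2^{O(M^2)}\tau^{O(M)}$. For efficiently computable nondecreasing concave utilities, it is $2^{O(M)}\tau^{O(1)}$. If concavity is dropped in $q$ of the rates, the latter bound grows by a factor $(\bar r/\epsilon)^q$, where $\bar r$ bounds the rates. Under the Exponential Time Hypothesis (ETH), the exponents $M$ and $M^2$ are both optimal up to constant factors. In particular, time $2^{\Omega(M^2)}$ is necessary even when one link is sigmoidal, all others have linear utilities, and $\tau$ is polynomial in $M$.

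**Index Terms**—Power Control, Scheduling, Global Optimization, Sigmoidal Utility, Computational Complexity, Exponential Time Hypothesis.

## I. INTRODUCTION

### A. Motivation and Related Work

Links that share a frequency band limit each other's rates. A network can respond by lowering transmit powers and by letting links take turns. Qian and Zhang [1] optimized both choices together. They showed that $M+1$ time slots suffice, wrote the problem as a monotonic program [2] in $(M+1)^2$ variables, and extended the MAPEL algorithm [3] to it. Their main result [1, Theorem 2] is that the resulting algorithm, S-MAPEL, converges to a global optimum for increasing utilities, whether or not they are concave. They state that the convergence speed is open.

Later global methods include polyblock approximation of the rate region [4] and mixed monotonic programming [5]. Closest to the algorithm of Section V is the work of Hellings and Utschick [6], who treat time sharing between two users by Lagrange duality, cutting planes and an inner branch-and-bound search. Recently, Rashwan [7] proved an iteration bound for a relaxed polyblock method, and Kuroda and Cavalcante [8] maximized the sum rate under an additional convexity condition. To our knowledge, none of these methods has a worst-case bound on general channels that is polynomial in $\log(1/\epsilon)$. On the negative side, Luo and Zhang [9] proved that sum-rate maximization is NP-hard. Hardness of this kind does not tell us whether the cost must be exponential in the $M$ links or in all $(M+1)^2$ variables.

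*Motivating Example:* Give every link a linear utility and a minimum rate. The slots of a good schedule can then be generated one at a time, each by a weighted sum-rate maximization in $M$ variables. Now give a single link a sigmoidal utility. The rate region is unchanged, and the objective is non-concave in only one coordinate, so one might expect the cost to change little. At high accuracy this expectation is wrong. As Table I shows, under ETH the exponent jumps from order $M$ to order $M^2$.

**TABLE I. WORST-CASE TIME TO FIND AN $\epsilon$-OPTIMAL SCHEDULE**

| Utility | Upper bound | Lower bound under ETH, with $\tau=M^{O(1)}$ |
|---|---|---|
| Concave | $2^{O(M)}\tau^{O(1)}$ | $2^{\Omega(M)}$ |
| Sum of linear, $\alpha$-fair and sigmoidal terms | $2^{O(M^2)}\tau^{O(M)}$ | $2^{\Omega(M^2)}$, with one sigmoidal link |
| Concave in all but $q$ rates | $2^{O(M)}(\bar r/\epsilon)^q\tau^{O(1)}$ | $(1/\epsilon)^{\Omega(1)}$ for $q=1$ and $\log(1/\epsilon)=\Theta(M^2)$ |

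### B. Contributions

Our results concern feasible instances, efficiently computable nondecreasing utilities, and the notion of $\epsilon$-optimality in Definition 1.

- We show that a near-optimal schedule is described by $3M$ real variables. All slots share one weight vector, and each slot needs only one further parameter to fix its powers.
- This gives the common-weight scheduling (CWS) algorithm, which covers the $\alpha$-fair and sigmoidal utilities of [1]. Its running time is polynomial in $\tau$ for fixed $M$, and is $2^{O(M^2)}$ whenever $\tau\le 2^{O(M)}$.
- An accelerated algorithm, A-CWS, handles concave utilities in time $2^{O(M)}\tau^{O(1)}$. Combined with a grid, it gives an explicit time bound for non-concave utilities in general.
- We prove matching lower bounds on the exponents $M$ and $M^2$ under ETH. They apply to every deterministic algorithm, including S-MAPEL.

We use several established ideas. That sums of logarithms have algebraic critical equations is familiar from algebraic statistics [10]. Deformation by pure powers and univariate representations come from real algebraic geometry [11], [12]. Recovering a convex combination from a run of the ellipsoid method is due to Grötschel, Lovász and Schrijver [13]. Our lower bound draws on the hardness of quadratic programming with one negative eigenvalue [14], on deformed products of polygons [15], and on the linearity of rates at low SINR used in [16].

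### C. Organization

Section II states the problem, and Section III reduces its dimension. Sections IV and V present CWS and A-CWS. Section VI gives the lower bounds, and Section VII concludes. The theorems are proved in the Appendix.

## II. SYSTEM FORMULATION

### A. Joint Power Control and Scheduling

There are $M\ge2$ links. The gain from transmitter $j$ to receiver $i$ is $G_{ji}\ge0$. Link $i$ has noise power $n_i>0$, maximum power $P_i>0$ and minimum rate $r_i^{\min}\ge0$. All these numbers are rational. For $\mathbf p\in\mathcal P=\prod_i[0,P_i]$, put

$$I_i=n_i+\sum_{j\ne i}G_{ji}p_j,\qquad S_i=I_i+G_{ii}p_i,\qquad \gamma_i=\frac{G_{ii}p_i}{I_i},\qquad R_i(\mathbf p)=\log_2(1+\gamma_i).$$

A *schedule* is a finite list of power vectors $\mathbf p^k\in\mathcal P$ with time fractions $\beta^k\ge0$ that sum to one. Its rate vector is $\mathbf r=\sum_k\beta^k\mathbf R(\mathbf p^k)$. The achievable region is therefore the compact convex set $\mathcal R=\operatorname{conv}\mathbf R(\mathcal P)$, and the problem of [1] is

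$$U^*=\sup\{U(\mathbf r):\ \mathbf r\in\mathcal R,\ \mathbf r\succeq\mathbf r^{\min}\}.\tag{P}$$

We assume throughout that (P) is feasible, and that $U$ is nondecreasing and finite at positive rates. We write $\Delta$ for the probability simplex in $\mathbb R^M$, and $\bar r$ for the least positive integer that bounds every $R_i$ on $\mathcal P$.

### B. Accuracy and Utilities

Let $\epsilon\le1/2$ be a power of $1/2$.

**Definition 1 ($\epsilon$-optimal):** A schedule with rate vector $\mathbf r$ is $\epsilon$-optimal if

$$\mathbf r+\epsilon\mathbf 1\succeq\mathbf r^{\min}\qquad\text{and}\qquad U(\mathbf r+\epsilon\mathbf 1)\ge U^*-\epsilon .$$

The power and time constraints hold exactly. The tolerance on the rates can be removed under a Slater condition (Remark 2).

The size parameter $\tau$ is an integer that is at least $M$, the input length and $\log_2(1/\epsilon)$, and for which $|U|\le2^\tau$ on $[\epsilon/4,\bar r+2]^M$. Then $\bar r=O(\tau)$, and $\mathbf R$ is $2^{O(\tau)}$-Lipschitz on $\mathcal P$. We assume that $U$ can be evaluated at rational points of that cube in time polynomial in $\tau$, the length of the point and the number of digits requested. Time means bit operations.

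**Definition 2 (Regular):** An additive utility $U=\sum_iU_i(r_i)$ is regular if, for each $i$, one can compute the following in time $\tau^{O(1)}$: a partition of $[\epsilon/4,\bar r+2]$ into intervals with rational endpoints, and on each interval a rational polynomial $\hat U_i$, in dense form, with $|\hat U_i-U_i|\le\epsilon/(8M)$.

The utilities used in [1] are regular.

- For the $\alpha$-fair utilities $\log r$ and $r^{1-\alpha}/(1-\alpha)$ with rational $\alpha\ge0$, use Taylor polynomials on $O(\tau)$ intervals whose endpoints grow geometrically.
- The sigmoid $1/(1+e^{-a(r-b)})$ is constant to the required accuracy outside $|a(r-b)|\le O(\tau)$. Inside, use Taylor polynomials on intervals of length $1/a$. They converge geometrically because the poles lie at distance at least $\pi/a$ from the real axis.

For these utilities and bounded $\alpha$, we may take $\tau=O(\text{input length}+\log(1/\epsilon))$.

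### C. Preliminaries

**Fact 1 [11, Chs. 10 and 13]:** Consider $s$ polynomial equations and inequalities, strict or weak, of degree at most $d\ge2$ in $k$ variables, with integer coefficients of at most $B$ bits. In time $(sd)^{O(k)}B^{O(1)}$ one can decide whether they have a real solution and produce one. Its coordinates are given as rational functions of one real algebraic number. Real roots of univariate polynomials can be isolated in polynomial time, and rational functions of such roots can be tested for sign and approximated in polynomial time.

**Fact 2 [13, Sec. 4.3]:** Let $\phi$ be concave on a full-dimensional rational box in $\mathbb R^k$ of encoding length at most $B$. Suppose that $|\phi|$ and its Lipschitz constant are at most $2^B$, and that an oracle evaluates $\phi$ to any requested accuracy. Then $\phi$ can be maximized to within $2^{-B}$ with $(kB)^{O(1)}$ oracle calls and bit operations. All queries have $(kB)^{O(1)}$ bits.

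Fact 2 is weak optimization from weak membership, applied to the hypograph of $\phi$.

## III. JOINT POWER CONTROL AND SCHEDULING AS A SEARCH IN $3M$ VARIABLES

### A. A Common Weight Vector

All slots of a Pareto-optimal schedule maximize the same weighted sum rate. A weighted sum rate may, however, have a continuum of maximizers. We first perturb the rates so that this happens for no weight vector.

Fix an accuracy $\delta$ that is a power of $1/2$. For $\eta>0$ and $s>0$, let $\psi(s)$ be the positive root of $\eta\psi^3+s\psi=1$. This is a smooth function, and $0\le 1/s-\psi(s)\le\eta/s^4$. Define

$$\tilde R_i(\mathbf p)=\frac1{\ln2}\left(\int_{I_i}^{S_i}\psi(s)\,ds-\frac\eta4\sum_jp_j^4\right).\tag{1}$$

A rational choice $\eta=\delta\,2^{-O(\tau)}$ gives $|\tilde R_i-R_i|\le\delta$ on $\mathcal P$.

**Lemma 1:** For every $\mathbf r\in\mathcal R$ there are $\mathbf w,\boldsymbol\beta\in\Delta$ and maximizers $\mathbf p^1,\dots,\mathbf p^M$ of $\mathbf w\cdot\tilde{\mathbf R}$ over $\mathcal P$ such that $\sum_k\beta^k\mathbf R(\mathbf p^k)\succeq\mathbf r-2\delta\mathbf 1$.

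*Proof:* The compact convex set $\operatorname{conv}\tilde{\mathbf R}(\mathcal P)$ contains points that dominate $\mathbf r-\delta\mathbf 1$. Among them, choose $\mathbf y$ with the largest coordinate sum. The set does not meet the open orthant $\{\mathbf y'\succ\mathbf y\}$. Separation gives $\mathbf w\in\Delta$ such that $\mathbf y$ maximizes $\mathbf w\cdot\mathbf y'$ over the set.

Thus $\mathbf y$ is a convex combination of points $\tilde{\mathbf R}(\mathbf p)$ at which $\mathbf w\cdot\tilde{\mathbf R}$ is maximal. These points lie in a hyperplane, so $M$ of them suffice by Carathéodory's theorem. Replacing $\tilde{\mathbf R}$ by $\mathbf R$ loses at most $\delta$ in each coordinate. ∎

### B. One Parameter per Slot

**Lemma 2:** Put $B=\tau+\log_2(1/\delta)$. There is a family $\mathcal F$ of $2^{O(M)}$ tuples $(\chi,A_0,\dots,A_M)$ of rational polynomials in $(\mathbf w,t)\in\mathbb R^{M+1}$ with the following properties.

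1. The degrees are $2^{O(M)}$, the coefficients have $2^{O(M)}B^{O(1)}$ bits over a common denominator, and $\chi$ is monic in $t$.
2. For every $\mathbf w\in\Delta$ and every maximizer $\mathbf p$ of $\mathbf w\cdot\tilde{\mathbf R}$ over $\mathcal P$, some tuple and some real $t$ satisfy
$$\chi(\mathbf w,t)=0,\qquad A_0(\mathbf w,t)\ne0,\qquad p_j=\frac{A_j(\mathbf w,t)}{A_0(\mathbf w,t)}\quad(1\le j\le M).\tag{2}$$
3. The family can be computed in time $2^{O(M^2)}B^{O(1)}$. Its specialization at a given rational $\mathbf w$ of length $B^{O(1)}$ can be computed in time $2^{O(M)}B^{O(1)}$.

*Proof:* Let $\mathbf p$ be a maximizer, and put $u_i=\psi(S_i)$ and $v_i=\psi(I_i)$. For each $j$, either $p_j\in\{0,P_j\}$ or the $j$th partial derivative vanishes. Hence $\mathbf z=(\mathbf p,\mathbf u,\mathbf v)$ solves

$$\begin{gathered}\eta u_i^3+S_i(\mathbf p)u_i-1=0,\qquad \eta v_i^3+I_i(\mathbf p)v_i-1=0,\\ p_j(p_j-P_j)\Big(\eta p_j^3-\sum_iw_iG_{ji}u_i+\sum_{i\ne j}w_iG_{ji}v_i\Big)=0.\end{gathered}\tag{3}$$

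The unique terms of highest degree in $\mathbf z$ are $\eta u_i^3$, $\eta v_i^3$ and $\eta p_j^5$. They are pairwise coprime and do not depend on $\mathbf w$. So (3) is a Gröbner basis for every $\mathbf w$. The quotient algebra has a fixed basis of $45^M$ monomials, each of degree at most $8M$.

Let $Z_l(\mathbf w)$ be the matrix of multiplication by $z_l$ in this basis. To compute it, reduce the $2^{O(M)}$ monomials of degree at most $8M+1$ in order of increasing degree. Each use of (3) lowers the degree in $\mathbf z$ and introduces coefficients that are affine in $\mathbf w$. The entries of $Z_l$ are therefore polynomials in $\mathbf w$ of degree $O(M)$, with coefficients of $B^{O(1)}$ bits.

For each $\mathbf w$, these matrices can be triangularized simultaneously over $\mathbb C$. Their diagonals list the complex solutions $\mathbf z'$ of (3), each with a multiplicity $\mu(\mathbf z')\ge1$ [11, Ch. 4]. For an integer $s$, put

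$$f_s(\mathbf z')=\sum_{l=1}^{3M}s^{l-1}z'_l,\qquad T=\sum_{l=1}^{3M}s^{l-1}Z_l,\qquad \chi=\det(tI-T).$$

Set $Z_0=I$ and $z'_0=1$. For $0\le j\le M$, define

$$H_j=\operatorname{tr}\big(Z_j\operatorname{adj}(tI-T)\big)=\sum_{\mathbf z'}\mu(\mathbf z')\,z'_j\,\frac{\chi}{t-f_s(\mathbf z')}.\tag{4}$$

The family has one tuple for each $1\le s\le3M\cdot45^M$ and $1\le\mu\le45^M$, with $A_j=\partial_t^{\mu-1}H_j$.

A solution $\mathbf z'\ne\mathbf z$ satisfies $f_s(\mathbf z')=f_s(\mathbf z)$ for fewer than $3M$ values of $s$. So some $s$ in the range separates $\mathbf z$ from all other solutions. Take this $s$, $\mu=\mu(\mathbf z)$ and $t=f_s(\mathbf z)$, which is real. At this point $\chi$ has a root of order exactly $\mu$. In (4), the terms with $\mathbf z'\ne\mathbf z$ vanish to order at least $\mu$, while $\chi/(t-f_s(\mathbf z))$ vanishes to order exactly $\mu-1$. Hence $A_0\ne0$ and $A_j=p_jA_0$, which proves (2).

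The bounds in item 1 follow from the size of the matrices. Determinants and adjugates are computed by evaluation and interpolation. This needs $2^{O(M^2)}$ points when $\mathbf w$ is symbolic and $2^{O(M)}$ points when $\mathbf w$ is given. ∎

## IV. THE CWS ALGORITHM

### A. A Rational Approximation of the Rates

For $\gamma\ge0$, put $\xi_k=\gamma/(2^{k+1}+2\gamma)\in[0,1/2]$. Since $1-\xi_k=(1+2^{-k-1}\gamma)/(1+2^{-k}\gamma)$, telescoping gives

$$\ln(1+\gamma)=\ln(1+2^{-K}\gamma)+\sum_{k=0}^{K-1}\sum_{i\ge1}\frac{\xi_k^{\,i}}{i}.\tag{5}$$

Let $\delta=\epsilon/16$. Take $K=O(\tau)$, drop the first term, truncate each series after $O(\tau)$ terms, and approximate $1/\ln2$ by a rational number. The result is a rational function $\ell$ with

$$|\ell(\gamma)-\log_2(1+\gamma)|\le\delta\qquad(0\le\gamma\le2^{\bar r}).$$

Its degree and bit size are $\tau^{O(1)}$, and its denominator is positive for $\gamma\ge0$. Write $\hat R_i(\mathbf p)=\ell(\gamma_i(\mathbf p))$.

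### B. The CWS Algorithm

Choose a tuple of $\mathcal F$ for each of the $M$ slots, and one interval of Definition 2 for each link. For unknowns $\mathbf w,\mathbf t,\boldsymbol\beta\in\mathbb R^M$, define

$$p^k_j=\frac{A^k_j(\mathbf w,t_k)}{A^k_0(\mathbf w,t_k)},\qquad \mathbf x=\frac\epsilon2\mathbf 1+\sum_{k=1}^M\beta^k\hat{\mathbf R}(\mathbf p^k).$$

For a level $y$, consider the system

$$\begin{gathered}\boldsymbol\beta\in\Delta,\qquad A_0^k(\mathbf w,t_k)\ne0,\qquad \mathbf p^k\in\mathcal P\quad(1\le k\le M),\\ \mathbf x\succeq\mathbf r^{\min},\qquad x_i\text{ lies in its chosen interval},\qquad \sum_i\hat U_i(x_i)\ge y.\end{gathered}\tag{6}$$

Here $\mathbf p^k$ and $\mathbf x$ are abbreviations, so (6) has only $3M$ unknowns. Every solution is a valid schedule, whether or not $\chi$ vanishes.

**Algorithm 1: The CWS Algorithm**

1. With $\delta=\epsilon/16$, compute $\mathcal F$, $\ell$ and the polynomials $\hat U_i$.
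2. Call a level $y$ *attainable* if (6) is solvable for some choice of tuples and intervals. Test this by Fact 1.
3. Bisect on $y\in[-2^\tau-1,\,2^\tau+1]$ to accuracy $\epsilon/8$. Keep a solution for the highest attainable level found.
4. Round its $\boldsymbol\beta$ and $\mathbf p^k$ to rational points of $\Delta$ and $\mathcal P$, changing each rate by at most $\delta$.

### C. Global Convergence and Running Time

**Theorem 1:** For every feasible instance of (P) with a regular utility, CWS returns an $\epsilon$-optimal schedule with at most $M$ slots in time $2^{O(M^2)}\tau^{O(M)}$.

The proof is in Appendix A. Applying Fact 1 to all the powers directly would give only $\tau^{O(M^2)}$.

## V. AN ACCELERATED ALGORITHM FOR CONCAVE UTILITIES

When $U$ is concave, the slots need not be searched jointly. In this section $B$ bounds $\tau$, $\log_2(1/\delta)$ and the length of the given vector.

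**Lemma 3:** Given a rational $\mathbf w\in\Delta$, one can compute a rational $\mathbf p\in\mathcal P$ that maximizes $\mathbf w\cdot\mathbf R$ to within $\delta$ in time $2^{O(M)}B^{O(1)}$.

*Proof:* Apply Lemma 2 with accuracy $\delta/4$ and specialize at $\mathbf w$. For every tuple and every real root $t$ of $\chi$ with $A_0\ne0$, approximate the point (2) to $O(B)$ bits after the binary point and project it onto $\mathcal P$. Evaluate $\mathbf w\cdot\mathbf R$ at these points and return the best one. The list contains an approximation of a maximizer of $\mathbf w\cdot\tilde{\mathbf R}$, and such a maximizer is within $\delta/2$ of optimal for $\mathbf w\cdot\mathbf R$. ∎

Define the *margin* of a target vector $\mathbf x$ by

$$h(\mathbf x)=\max_{\mathbf r\in\mathcal R}\min_i(r_i-x_i).$$

The function $h$ is concave, and is $1$-Lipschitz in the maximum norm.

**Lemma 4:** Given a rational $\mathbf x\in[0,\bar r+1]^M$, one can compute $h(\mathbf x)$ to within $\delta$ in time $2^{O(M)}B^{O(1)}$. In the same time one obtains a schedule with at most $M$ slots and $\mathbf r\succeq\mathbf x+(h(\mathbf x)-\delta)\mathbf 1$.

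*Proof:* Put $\delta'=\delta/4$ and $\theta=\delta'/(2\bar r+4)$. Run the central-cut ellipsoid method [13, Theorem 3.2.1] on $\Delta$, in dimension $M-1$. A center outside $\Delta$ is cut by a facet of $\Delta$. At a center $\mathbf w\in\Delta$, use Lemma 3 with accuracy $\delta'$ to obtain $\mathbf p$, and compute a rational $\mathbf v$ within $\delta'$ of $\mathbf R(\mathbf p)-\mathbf x$ in each coordinate. Then

$$\mathbf w\cdot\mathbf v\ge h(\mathbf x)-2\delta'.$$

Keep the half-space $\{\mathbf w':\mathbf w'\cdot\mathbf v\le\mathbf w\cdot\mathbf v\}$. Stop if $\mathbf v$ is a multiple of $\mathbf 1$, or when the volume falls below $\theta^{M-1}\operatorname{vol}\Delta$. This takes $B^{O(1)}$ steps.

Let $\mathbf w^\circ\in\Delta$ minimize $\max_{\mathbf v}\mathbf w^\circ\cdot\mathbf v$ over the recorded vectors, and call the value $\hat h$. If the method stopped on volume, some point of $(1-\theta)\mathbf w^\circ+\theta\Delta$ was cut off by a recorded pair $(\mathbf w,\mathbf v)$. Since $\|\mathbf v\|_\infty\le\bar r+2$, that pair satisfies $\mathbf w^\circ\cdot\mathbf v\ge\mathbf w\cdot\mathbf v-\delta'$. The same inequality holds if $\mathbf v$ is a multiple of $\mathbf 1$. Hence $\hat h\ge h(\mathbf x)-3\delta'$.

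By linear programming duality, some convex combination of the recorded vectors has all coordinates at least $\hat h$. A basic optimal solution uses at most $M$ of them. The corresponding schedule has $\mathbf r\succeq\mathbf x+(\hat h-\delta')\mathbf 1$. This also shows that $h(\mathbf x)\ge\hat h-\delta'$. ∎

Now suppose that $U$ is concave in $(r_{q+1},\dots,r_M)$ for every fixed $(r_1,\dots,r_q)$. The case $q=0$ is full concavity, and $q=M$ imposes no condition. On the box $\prod_i[r_i^{\min},\bar r+1]$, define

$$\phi(\mathbf x)=U\Big(\mathbf x+\frac\epsilon2\mathbf 1\Big)+\frac{2^{\tau+4}}{\epsilon}\min\{0,h(\mathbf x)\}.\tag{7}$$

**Algorithm 2: The A-CWS Algorithm**

1. Enumerate $(x_1,\dots,x_q)$ in the box, with $x_i\in r_i^{\min}+(\epsilon/2)\mathbb Z$.
2. For each choice, maximize $\phi$ over the other coordinates to within $\epsilon/2$, using Fact 2 and Lemma 4.
3. Evaluate $\phi$ at the resulting points to within $\epsilon/4$, and keep the best point $\mathbf x$.
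4. Return the schedule of Lemma 4 for $\mathbf x$, with $\delta=\epsilon/4$.

**Theorem 2:** For every feasible instance of (P) whose utility is concave in $M-q$ specified rates, A-CWS returns an $\epsilon$-optimal schedule with at most $M$ slots in time $2^{O(M)}(\bar r/\epsilon)^q\tau^{O(1)}$. In particular, concave utilities take time $2^{O(M)}\tau^{O(1)}$.

The proof is in Appendix B.

**Remark 1:** If $U$ is upper semicontinuous, every limit point of the returned rate vectors as $\epsilon\to0$ solves (P). The case $q=M$ thus provides the global convergence of [1, Theorem 2], together with a time bound.

**Remark 2:** Suppose that $h(\mathbf r^{\min})\ge\omega>0$, and that $U$ is $H$-Lipschitz in the maximum norm on $\{\mathbf r\succeq\mathbf r^{\min}\}$. Lemma 4 gives a schedule that exceeds $\mathbf r^{\min}$ by $\omega/2$ in every coordinate. For $\epsilon\le\omega/2$, use it for a fraction $2\epsilon/\omega$ of the time, and use an $\epsilon$-optimal schedule for the rest. The result meets the minimum rates exactly and has utility at least $U^*-\epsilon-H\epsilon(1+2\bar r/\omega)$. Exact feasibility therefore costs only $O(\log(2+H\bar r/\omega))$ further bits of accuracy.

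## VI. PERFORMANCE LIMITS

ETH asserts that, for some $c>0$, 3-SAT on $v$ variables has no deterministic algorithm with running time $O(2^{cv})$. By the sparsification lemma [17] and the textbook reductions, ETH implies $2^{\Omega(n)}$ lower bounds for two further problems: maximum independent set on $n$ vertices, and Subset Sum with $n$ numbers of $O(n)$ bits each.

**Theorem 3:** Assume ETH. There is $c>0$ for which the following hold.

(a) No deterministic algorithm finds $\epsilon$-optimal schedules in time $O(2^{cM})$ for all instances with $U=\sum_ir_i$, $\mathbf r^{\min}=\mathbf 0$, $\epsilon=\Theta(1/M)$ and $\tau=M^{O(1)}$.

(b) No deterministic algorithm finds $\epsilon$-optimal schedules in time $O(2^{cM^2})$ for all feasible instances with $\epsilon=2^{-O(M^2)}$, $\tau=O(M^4)$ and

$$U(\mathbf r)=\frac1{1+e^{2-r_1}}+\sum_{i=2}^Mw_ir_i,\qquad w_i\ge0\text{ rational}.$$

The proof is in Appendix C. Part (a) follows the independent-set approach of [9] and is included for completeness. The sigmoid in part (b) is one of those used in the experiments of [1].

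Part (b) excludes running time $2^{o(M^2)}\tau^{O(M)}(1/\epsilon)^{o(1)}$. Hence the exponent $M^2$ in Theorem 1 is necessary, and so is a positive power of $1/\epsilon$ in Theorem 2 when $q=1$.

The reduction uses $O(m)$ links to choose among $2^{m^2}$ possibilities. Time is divided into phases, and in each of $m$ phases the same group of links displays an $m$-bit number. The difficulty is that a schedule may mix several numbers within a phase. The next lemma shows that one convex term can penalize mixing in all phases at once.

For $(x_0,\dots,x_m)\in\{0,1\}^{m+1}$, put

$$D=\sum_{i=1}^m2^{i-1}x_i,\qquad Y=4D+x_0,\qquad Q=Y^2-x_0\ge0,\qquad N=2^{m+2}.$$

**Lemma 5:** Let $\mathbb E_0,\dots,\mathbb E_m$ be expectations under distributions on $\{0,1\}^{m+1}$, and put $e_j=\mathbb E_jx_0$. Suppose that $e_m=0$ and that, for some $\theta\ge0$, $Ne_{j-1}\le\mathbb E_jY+\theta$ for $1\le j\le m$. Then

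$$e_0^2-\sum_{j=1}^mN^{-2j}\,\mathbb E_jQ\ \le\ \theta-8\sum_{j=1}^mN^{-2j}\operatorname{Var}_jD.\tag{8}$$

If $D$ is constant under each of $\mathbb E_1,\dots,\mathbb E_m$ and $Ne_{j-1}=\mathbb E_jY$ for all $j$, then the left side of (8) is zero.

*Proof:* For an integer $a$ and $|b|\le1$, we have $(4a+b)^2\ge8a^2+b^2$. Applying this to the difference of two independent samples gives $\operatorname{Var}_jY\ge8\operatorname{Var}_jD+e_j(1-e_j)$. Hence

$$\mathbb E_jQ\ \ge\ 8\operatorname{Var}_jD+(\mathbb E_jY)^2-e_j^2\ \ge\ 8\operatorname{Var}_jD+N^2e_{j-1}^2-e_j^2-2N\theta .$$

Multiply by $N^{-2j}$ and sum over $j$. The middle terms telescope to $e_0^2$, and $2N\sum_jN^{-2j}\le1$. In the special case, both displayed inequalities are equalities with $\theta=0$. ∎

## VII. CONCLUSION

We have replaced the asymptotic guarantee of [1] by explicit running times. Under ETH, and for $\tau$ polynomial in $M$, the worst-case cost of an $\epsilon$-optimal schedule is $2^{\Theta(M)}$ for concave utilities and $2^{\Theta(M^2)}$ once sigmoidal links are admitted. One sigmoidal link is enough to cause the jump.

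These are worst-case results. The constants in our algorithms are large, and we claim no practical speedup or upper bound for S-MAPEL itself. The hard networks in Theorem 3(b) use gains and weights with a very wide dynamic range. It remains open whether the factor $\tau^{O(M)}$ in Theorem 1 can be reduced to $\tau^{O(1)}$ while keeping the factor $2^{O(M^2)}$.

## APPENDIX

### A. Proof of Theorem 1

Let $\mathbf r^*$ be any feasible rate vector. Apply Lemma 1 to $\mathbf r^*$, and Lemma 2 to each of the resulting slots. We obtain a choice of tuples and a point $(\mathbf w,\mathbf t,\boldsymbol\beta)$ for which

$$\mathbf x\succeq\mathbf r^*+(\epsilon/2-3\delta)\mathbf 1\succeq\mathbf r^*.$$

Moreover, $\mathbf x\in[\epsilon/4,\bar r+2]^M$. Choosing the intervals that contain the $x_i$ shows that the level $\max\{U(\mathbf r^*),-2^\tau\}-\epsilon/8$ is attainable. No level above $2^\tau+\epsilon/8$ is attainable.

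Step 3 therefore finds a solution with $\sum_i\hat U_i(x_i)\ge U^*-\epsilon/4$, and hence with $U(\mathbf x)\ge U^*-\epsilon$. The true rates of the rounded schedule satisfy $\mathbf r\succeq\mathbf x-(\epsilon/2+2\delta)\mathbf 1$. So $\mathbf r+\epsilon\mathbf 1\succeq\mathbf x\succeq\mathbf r^{\min}$, and monotonicity of $U$ gives $\epsilon$-optimality.

For the running time, there are $O(\tau)$ levels and $2^{O(M^2)}\tau^{O(M)}$ choices of tuples and intervals. All denominators in (6) are nonzero when $A_0^k\ne0$ and $\mathbf p^k\in\mathcal P$, so we may clear them by multiplying by their squares. This leaves $O(M^2)$ polynomial conditions in $3M$ variables, of degree and coefficient size $2^{O(M)}\tau^{O(1)}$. Forming these polynomials, solving the system by Fact 1 and rounding the solution take time

$$\big(2^{O(M)}\tau^{O(1)}\big)^{O(M)}=2^{O(M^2)}\tau^{O(M)}.\qquad∎$$

### B. Proof of Theorem 2

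The function $\phi$ is concave in its last $M-q$ coordinates. The argument of $U$ in (7) stays at distance at least $\epsilon/4$ from the boundary of the cube on which $|U|\le2^\tau$. By concavity, $\phi$ is therefore $2^{O(\tau)}$-Lipschitz in those coordinates, and Fact 2 applies. There are at most $(5\bar r/\epsilon)^q$ grid points, and each needs $\tau^{O(1)}$ calls to Lemma 4. This proves the time bound.

Let $\mathbf r^*$ be feasible, and round its first $q$ coordinates down to the grid. The resulting point $\mathbf x'$ has $h(\mathbf x')\ge0$ and $\mathbf x'+(\epsilon/2)\mathbf 1\succeq\mathbf r^*$. Hence the point $\mathbf x$ kept in Step 3 satisfies

$$\phi(\mathbf x)\ge\max\{U^*,-2^\tau\}-\epsilon .$$

By (7), it follows that $U(\mathbf x+(\epsilon/2)\mathbf 1)\ge U^*-\epsilon$ and that

$$h(\mathbf x)\ge-\epsilon\,\frac{2^{\tau+1}+1}{2^{\tau+4}}\ge-\frac\epsilon4 .$$

Step 4 returns a schedule with $\mathbf r\succeq\mathbf x-(\epsilon/2)\mathbf 1$. Thus $\mathbf r+\epsilon\mathbf 1\succeq\mathbf x+(\epsilon/2)\mathbf 1\succeq\mathbf r^{\min}$, and the schedule is $\epsilon$-optimal. ∎

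### C. Proof of Theorem 3

**Part (a).** Given a graph on $M$ vertices, set all direct gains, noise powers and maximum powers to $1$. Set both cross gains to $8M$ for adjacent links, and to $0$ otherwise. Adjacent links satisfy $\gamma_i\gamma_j\le(8M)^{-2}$, so the links with $\gamma_i>1/(8M)$ form an independent set. Each of them has rate at most $1$, and all other links together have rate less than $1/4$. Conversely, every link of an independent set can have rate $1$. Thus $U^*$ exceeds the independence number by less than $1/4$. For $\epsilon\le1/(4M+4)$, the sum rate of an $\epsilon$-optimal schedule determines that number.

**Part (b).** Take a Subset Sum instance with $n=m^2$ nonnegative integers $d_{ji}$, $1\le i,j\le m$, of $O(n)$ bits each, padding with zeros if necessary. Let $A$ be their sum. We may assume that the target satisfies $0<T<A$.

*1) Constraints and parameters.* Write $Y=\sum_{i=0}^mc_ix_i$, where $c_0=1$ and $c_i=2^{i+1}$ for $i\ge1$. Introduce further bits $\bar x_i$, intended to equal $1-x_i$, and put $\bar Y=\sum_ic_i\bar x_i$. We will enforce

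$$\begin{gathered}N\,\mathbb E_{j-1}x_0+\mathbb E_j\bar Y\le N-3\qquad(1\le j\le m),\\ \sum_{j=1}^m\mathbb E_j\sum_{i=1}^md_{ji}x_i\le T,\qquad \sum_{j=1}^m\mathbb E_j\sum_{i=1}^md_{ji}\bar x_i\le A-T.\end{gathered}\tag{9}$$

When $\bar x_i=1-x_i$, we have $Y+\bar Y=N-3$. The first line is then the hypothesis of Lemma 5 with $\theta=0$, and the second says that the expected sum is $T$. After division by its right side, each constraint $g$ in (9) has the form

$$\sum_{j\in J_g}\mathbb E_jL_{g,j}\le1,$$

where each $L_{g,j}$ is a linear form with nonnegative coefficients. There are $4m$ pairs $(g,j)$.

Let $V(r)=1/(1+e^{2-r})$, so that $V''(0)/2>0.039$. For $0<\sigma\le1/8$, choose rationals $\kappa_1$ and $\kappa_2$ within $\sigma^3$ of $V'(0)$ and $V''(0)/2$. Then $\kappa_1>0$ and $\kappa_2\ge1/32$. For an absolute integer constant $C$,

$$|V(\rho)-V(0)-\kappa_1\rho-\kappa_2\rho^2|\le C\sigma^3\qquad(0\le\rho\le2\sigma).\tag{10}$$

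Fix $\sigma$ to be the largest power of two with $\sigma\le1/(16(2C+3)AN^{2m})$. Thus $\sigma=2^{-O(n)}$.

Next let $\lambda$ be a much smaller power of two. We write $O_n(\lambda^k)$ for a quantity bounded by $2^{O(n)}\lambda^k$, with a constant independent of $\lambda$. All requirements below hold for $\lambda=2^{-c'n}$ with a sufficiently large constant $c'$. Put

$$\beta_0=\sigma,\qquad \beta_j=\beta N^{-2j}\ \ (1\le j\le m),\qquad K=\kappa_2\sigma^2/\beta,\qquad \zeta=\lambda^4,\qquad\epsilon=\zeta^2,$$

where $\beta$ is determined by $\sum_{j=0}^m\beta_j=1-\lambda^2$. The numbers $\beta_j$, $K$ and their reciprocals are $2^{O(n)}$, uniformly in $\lambda$.

*2) The network.* There are $M=7m+5$ links:

- *clocks* $C_0,\dots,C_m$, with on-off indicators $y_j$;
- *bit links* $X_i$ and $\bar X_i$ for $0\le i\le m$, with indicators $x_i$ and $\bar x_i$;
- a *meter* for each pair $(g,j)$;
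- the sigmoidal link $Z$ and a companion $\bar Z$.

The following pairs *conflict*:

- any two clocks;
- $X_i$ and $\bar X_i$, for each $i$;
- $X_0$ and $C_m$;
- $Z$ and each of $\bar Z,\bar X_0,C_1,\dots,C_m$;
- meter $(g,j)$ and every clock other than $C_j$;
- any two meters of the same constraint.

Each link $a$ also has a linear form $L_a$ in the indicators of other links. For meter $(g,j)$ it is $L_{g,j}/\beta_j$. For the links $X_i$ it is

$$L_{X_0}=\sum_{i'\ne0}c_{i'}x_{i'},\qquad L_{X_i}=\sum_{i'\ne i}c_ic_{i'}x_{i'}+c_i^2\sum_jy_j\quad(i\ge1).$$

All other forms are zero. When exactly one clock is on,

$$\sum_ix_iL_{X_i}=Q.\tag{11}$$

All noise powers and maximum powers equal $1$. Conflicting links have cross gain $1/\zeta$ in both directions. Otherwise, the gain from link $a'$ to receiver $a$ is $\lambda^2$ times the coefficient of the indicator of $a'$ in $L_a$. The direct gain of $Z$ is $1$. Every other direct gain is a rational number within $\zeta^2$ of $\zeta\ln2$.

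Define normalized rates $\rho_Z=r_Z$ and $\rho_a=r_a/\zeta$ for $a\ne Z$. Clock $C_j$ and each meter $(g,j)$ have minimum normalized rate $\beta_j-\lambda^3$. The other minimum rates are zero. The utility is

$$U=V(\rho_Z)+\kappa_1\rho_{\bar Z}+\frac K{\lambda^2}\sum_{a\text{ bit link}}\rho_a .$$

Put $U_0=V(0)+\kappa_1+(m+1)K/\lambda^2$.

*3) On-off patterns.* For a random conflict-free set of links with indicators $o_a$, define the *ideal rates*

$$\rho_a^{\rm id}=\mathbb E\big[o_a(1-\lambda^2L_a)\big].$$

For $a\ne Z$, the normalized rate of a power vector is $p_a/I_a+O(\zeta)$. Time sharing the random set at full power therefore achieves the ideal rates up to $O_n(\lambda^4)$.

Conversely, we claim that the normalized rates of any schedule are at most the ideal rates of some random conflict-free set, plus $O_n(\lambda^4)$. Fix one slot. Conflicting links satisfy $(p_a/I_a)(p_{a'}/I_{a'})\le\zeta^2$, so the links with $p_a/I_a>\zeta$ are conflict-free. Every other link has normalized rate $O(\zeta)$. Switch those other links off, which does not hurt the remaining ones.

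A remaining link $a\ne Z$ now has normalized rate $p_a(1-\lambda^2L_a(\mathbf p))+O_n(\lambda^4)$. Turn the remaining links on independently, link $a$ with probability $p_a$, except that $Z$ uses probability $\log_2(1+p_Z)$. No form $L_a$ involves $a$ itself or $Z$. The ideal rates are thus $p_a(1-\lambda^2L_a(\mathbf p))$ for $a\ne Z$, and $\log_2(1+p_Z)$ for $Z$. Averaging over the slots proves the claim.

An error of $O_n(\lambda^4)$ in the normalized rates changes $U$ by $O_n(\lambda^2)$.

*4) From a subset to a schedule.* Take any distributions $\mathbb E_0,\dots,\mathbb E_m$ that satisfy (9), with $\bar x_i=1-x_i$ and $e_m=0$. Build a random conflict-free set as follows.

- Phase $j$ lasts $\beta_j$. During it, $C_j$ and all meters $(g,j)$ are on, and the bits follow the $j$th distribution.
- In the remaining time $\lambda^2$, all clocks and all $X_i$ are off, and all $\bar X_i$ are on. Meter $(g,j)$ is on for time $\lambda^2\mathbb E_jL_{g,j}$. By (9), the meters of one constraint fit into disjoint periods.
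- Link $Z$ is on exactly when $y_0=x_0=1$. Link $\bar Z$ is on at all other times.

Clock $C_j$ has ideal rate $\beta_j$, and meter $(g,j)$ has ideal rate $\beta_j-O_n(\lambda^4)$. The true network therefore meets all minimum rates.

In particular, the instance is always feasible. Take $x_0=0$, and let $x_1,\dots,x_m$ all equal $1$ with probability $T/A$ and all equal $0$ otherwise.

Now suppose that a subset sums to $T$. In phase $j\ge1$, fix $x_1,\dots,x_m$ to be the indicators of its $j$th row, with value $D=D_j$. In phase $0$, fix $D=0$, so that $Q=0$. Set $e_m=0$ and $e_{j-1}=(4D_j+e_j)/N\in[0,1]$. Then (9) holds. By (11), the ideal utility is

$$V(\sigma e_0)+\kappa_1(1-\sigma e_0)+\frac{(m+1)K}{\lambda^2}-\kappa_2\sigma^2\sum_{j=1}^mN^{-2j}\,\mathbb E_jQ .$$

By (10) and the equality case of Lemma 5, this is at least $U_0-C\sigma^3$. Every $\epsilon$-optimal schedule therefore satisfies

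$$U(\mathbf r+\epsilon\mathbf 1)\ge U_0-(C+1)\sigma^3.\tag{12}$$

*5) From a schedule to a subset.* Suppose that some schedule satisfies $\mathbf r+\epsilon\mathbf 1\succeq\mathbf r^{\min}$ and

$$U(\mathbf r+\epsilon\mathbf 1)\ge U_0-(C+2)\sigma^3.\tag{13}$$

By step 3, there is a random conflict-free set with ideal utility at least $U_0-(C+2)\sigma^3-O_n(\lambda^2)$. Its clocks $C_j$ and meters $(g,j)$ have ideal rates at least $\beta_j-2\lambda^3$.

Let $t_j$ be the probability that $C_j$ is on, and let $\mathbb E_j$ be expectation conditional on this event. The clocks exclude each other, and $t_j\ge\beta_j-2\lambda^3$. Hence $t_j=\beta_j+O_n(\lambda^2)$, and the probability that no clock is on is $O_n(\lambda^2)$. The conflict between $X_0$ and $C_m$ gives $e_m=0$.

Let $\nu$ be the probability that $x_i=\bar x_i=0$ for some $i$. The ideal utility is at most $U_0+1-K\nu/\lambda^2$, so $\nu=O_n(\lambda^2)$.

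Meter $(g,j)$ can be on only with $C_j$ or when no clock is on. With $C_j$, its contribution is at most $1-\lambda^2L_{g,j}/\beta_j$, because this quantity is nonnegative. The meters of one constraint exclude each other. Summing their ideal rates gives

$$\sum_{j\in J_g}(\beta_j-2\lambda^3)\ \le\ 1-\sum_{j\notin J_g}t_j-\lambda^2\sum_{j\in J_g}\frac{t_j}{\beta_j}\,\mathbb E_jL_{g,j}.$$

Since $\sum_j\beta_j=1-\lambda^2$, it follows that (9) holds up to $O_n(\lambda)$. Together with the bound on $\nu$, this shows that Lemma 5 applies with $\theta=O_n(\lambda)$, and that

$$\Big|\sum_{j=1}^m\mathbb E_j\sum_{i=1}^md_{ji}x_i-T\Big|=O_n(\lambda).\tag{14}$$

The conflicts of $Z$ give $\rho_Z^{\rm id}\le\sigma e_0+O_n(\lambda^2)\le2\sigma$ and $\rho_{\bar Z}^{\rm id}\le1-\rho_Z^{\rm id}$. By (10) and (11), the ideal utility is at most

$$U_0+\kappa_2\sigma^2\Big(e_0^2-\sum_{j=1}^mN^{-2j}\,\mathbb E_jQ\Big)+C\sigma^3+O_n(\lambda^2).$$

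Comparing this with the lower bound on the ideal utility and applying (8), we obtain

$$8\kappa_2\sigma^2\sum_{j=1}^mN^{-2j}\operatorname{Var}_jD\le(2C+3)\sigma^3 .$$

By the choice of $\sigma$, this implies $\sum_j\operatorname{Var}_jD\le1/(4A)$.

In phase $j$, two independent samples of the integer $D$ differ with probability at most $2\operatorname{Var}_jD$. So $D$ equals its most likely value $D_j$ except with probability at most $2\operatorname{Var}_jD$. The binary digits of $D_1,\dots,D_m$ select a subset of the $d_{ji}$. Its sum differs from the expected sum in (14) by at most $2A\sum_j\operatorname{Var}_jD\le1/2$. The sum is an integer within $1/2+O_n(\lambda)<1$ of $T$, so it equals $T$.

*6) Conclusion.* By (12) and (13), evaluating $U(\mathbf r+\epsilon\mathbf 1)-U_0$ to within $\sigma^3/4$ at an $\epsilon$-optimal schedule decides the Subset Sum instance. The network is constructed in polynomial time and has $M=7\sqrt n+5$ links. Every number in it has $O(n)$ bits, so $\epsilon=2^{-O(M^2)}$ and $\tau=O(M^4)$. An $O(2^{cM^2})$ algorithm with sufficiently small $c$ would therefore contradict ETH. ∎
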